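# Approximate resilience, exact rounding, and the threshold for Boolean witnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean function is $\alpha$-approximately $d$-resilient if it lies within $\ell_1$ distance $\alpha$ of a $[-1,1]$-valued *witness* whose Fourier coefficients of degree at most $d$ vanish. Dachman-Soled, Feldman, Tan, Wan and Wimmer introduced this notion to characterize agnostic learning. We ask when the witness can be made Boolean, and show that the answer has a threshold at $d=n/2-\Theta(\sqrt{n\log n})$. Below the threshold, every witness can be replaced by a Boolean one at an additive cost of at most $n^{-5}$, and the cost is $2^{-\Omega(n)}$ for $d\le0.49n$. Above it, provided $n-d\to\infty$, some $o(1)$-approximately $d$-resilient function has correlation $o(1)$ with every Boolean $d$-resilient function.

The positive result follows from an exact rounding theorem. Subject to the necessary divisibility conditions, every function with values in $[-1+n^{-5},1-n^{-5}]$ is an average of Boolean functions that have exactly its Fourier coefficients up to degree $d$. As an application, we obtain monotone functions that are $\alpha$-close to Boolean $\widetilde\Omega(\alpha\sqrt n)$-resilient functions. The earlier construction with a Boolean witness had resilience $2^{\Omega(\sqrt{\log n}/\log\log n)}$.

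## 1 Introduction

A function $g:\{-1,1\}^n\to\mathbb R$ is *$d$-resilient* if $\hat g(S)=0$ whenever $|S|\le d$. Dachman-Soled et al. [DFT+15] call a Boolean function $f$ *$\alpha$-approximately $d$-resilient* if $\mathbb E|f-g|\le\alpha$ for some $d$-resilient $g$ with values in $[-1,1]$. They prove that the least such $\alpha$ is $1-\Delta_d(f)$, where
$$\Delta_d(f)=\min_{\deg p\le d}\mathbb E|f-p|,$$
and that this quantity governs the statistical query complexity of agnostic learning over the uniform distribution.

The witness $g$ solves a linear program, and in general it takes fractional values. The resilient functions used in cryptography and design theory are Boolean. For this reason [DFT+15] also construct a monotone function with a Boolean witness. They use the symmetries of the $\mathsf{CycleRun}$ function to cancel its linear coefficients, and then amplify by composition. The resulting resilience is $n^{o(1)}$, whereas their fractional witnesses reach nearly $\sqrt n$. They note that for $\mathsf{Tribes}$, even cancelling the constant and linear coefficients exactly appears difficult.

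In this work we consider the question for all functions at once:

> *For which $d$ is every approximately $d$-resilient function close to a Boolean $d$-resilient function?*

### 1.1 Approximate resilience and exact rounding

Let $B_d(f)$ be the maximum of $\mathbb E[fh]$ over all Boolean $d$-resilient $h$. This is the value of an integer program whose linear relaxation has value $\Delta_d(f)$. Our first result says that the relaxation is almost exact until $d$ is close to $n/2$.

**Theorem 1.1.** *Let $n$ be sufficiently large, let $d=n/2-t\ge0$ with $t\ge4\sqrt{n\ln n}$, and put $\xi=e^{-t^2/(3n)}\le n^{-5}$. Every $f:\{-1,1\}^n\to\mathbb R$ satisfies*
$$(1-\xi)\Delta_d(f)\le B_d(f)\le\Delta_d(f).$$
*In particular, every $\alpha$-approximately $d$-resilient Boolean function is $(\alpha+\xi)$-close to a Boolean $d$-resilient function.*

There is no loss in the order of resilience. The range of $d$ is optimal apart from the constant $4$, and beyond it the gap is as large as possible.

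**Theorem 1.2.** *Suppose that $d\ge n/2-\frac1{25}\sqrt{n\ln n}$ and $n-d\to\infty$. There are Boolean functions $f$ with $\Delta_d(f)=1-o(1)$ and $B_d(f)=o(1)$. If also $(n/2-d)/\sqrt n\to\infty$, then almost every Boolean function has both properties.*

Theorem 1.1 is a consequence of a statement about arbitrary low-degree coefficients. Call $g$ *$d$-integral* if its Fourier coefficients of degree at most $d$ agree with those of some function taking odd integer values. Equivalently, $(1+g)/2$ has an integer sum on every subcube of codimension at most $d$. This is necessary for $g$ to share these coefficients with a Boolean function.

**Theorem 1.3 (exact rounding).** *Let $n,d,\xi$ be as in Theorem 1.1. Every $d$-integral function $g:\{-1,1\}^n\to[-1+\xi,1-\xi]$ is a convex combination of Boolean functions $h$, each of which satisfies $\hat h(S)=\hat g(S)$ for all $|S|\le d$.*

Thus, outside a thin boundary layer, divisibility and linear programming together decide which vectors of low-degree coefficients belong to Boolean functions.

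We round $g$ one binary digit at a time. Each step needs an integer-valued resilient function with prescribed parities and very small values. We obtain it by showing that a Fourier integral over a torus of polynomials is positive. The dimension of this torus can be as large as $2^n/\mathrm{poly}(n)$, and we do not evaluate the integral. Instead we divide the torus into convex cells, compare each cell with the central one by log-concavity, and count the cells using the geometry of numbers.

### 1.2 Boolean witnesses for monotone functions

Dachman-Soled et al. prove that some monotone function is $\alpha$-approximately $\Omega(\alpha\sqrt n/\log n)$-resilient, and that $\mathsf{Tribes}$ is $O(n^{-1/3})$-approximately $\Omega(\log n/\log\log n)$-resilient. At these degrees $\xi=2^{-\Omega(n)}$, so Theorem 1.1 gives the first two parts of the next corollary. The third follows from Theorem 1.1 and Lemma 4.2.

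**Corollary 1.4.**

1. *For every $\alpha\in[1/n,1]$, some monotone Boolean function is $\alpha$-close to a Boolean $\Omega(\alpha\sqrt n/\log n)$-resilient function.*
2. *$\mathsf{Tribes}$ is $O(n^{-1/3})$-close to a Boolean $\Omega(\log n/\log\log n)$-resilient function.*
3. *Almost every Boolean function is $o(1)$-close to a Boolean $\lfloor n/2-4\sqrt{n\ln n}\rfloor$-resilient function.*

In the lower bound of [DFT+15] for agnostically learning monotone $k$-juntas, the witness is the conditional expectation of a random label. By part 1, the same lower bound holds when the label is promised to be a deterministic function of $k$ variables.

Multiplication by the parity of all variables exchanges $d$-resilient functions with functions of degree at most $n-d-1$. Theorem 1.3 therefore also rounds polynomials.

**Corollary 1.5.** *Let $n$ be sufficiently large and $m\ge n/2+4\sqrt{n\ln n}$. If $p:\{-1,1\}^n\to[-1,1]$ has degree at most $m$, then $(1-n^{-5})p$ is a convex combination of Boolean functions of degree at most $m$.*

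For example, Jackson's theorem gives a bounded polynomial of degree at most $n/2$ that is $o(1)$-close to majority. Hence majority is $o(1)$-close to a Boolean function of degree at most $(1/2+o(1))n$.

### 1.3 Related work

The closest earlier results are the $\mathsf{CycleRun}$ theorems of [DFT+15]. They give a Boolean $1$-resilient function at distance $O(\sqrt{\log n/n})$ from a monotone function, and resilience $2^{\Omega(\sqrt{\log n}/\log\log n)}$ at distance $o(1)$. Their monotone functions are explicit, while the one in Corollary 1.4(1) is not.

Fourier integrals have been used to count resilient functions by Canfield et al. [CGG+10], for $d$ up to a constant times $n/\log n$. Kuperberg, Lovett and Peled [KLP17] reach $d\le cn$ for a small constant $c$. Their local limit theorem needs $2^n$ to exceed the sixth power of the number of constraints. It allows small displacements of the prescribed coefficients, but it does not locate a solution near a given function. Potapov [Pot19] gives a lower bound on the number of resilient functions of order $n/2$. Chen [Che26] studies when a random Boolean function shares its low-degree coefficients with another one.

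The approximator to majority above has linear coefficients summing to at least $(2/\sqrt\pi-o(1))$ times the square root of its degree. It therefore violates the square-root conjecture of Gopalan and Servedio. That conjecture has already been refuted, by an unbounded factor and a different method, in [Ope26].

Several of our tools come from elsewhere. Rounding by binary digits is a standard device in discrepancy theory [BS84, LSV86]. Lemma 3.1 adapts the Gaussian shift proof of the dual Sudakov inequality [PT86, LT91] to a torus. Lemma 2.2 is a one-sided analogue of code and abelian Cayley graph sparsification [KPS24, BKMT26], and Lemma 2.4 uses the sampling argument of Talagrand [Tal90]. The main external input is the reverse Minkowski theorem of Regev and Stephens-Davidowitz [RS24], which we use together with the canonical filtration of a lattice [Stu76, Gra84].

### 1.4 Preliminaries

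Write $\Omega=\{-1,1\}^n$ and $N=2^n$. Functions $f,g$ are $\alpha$-close if $\mathbb E|f-g|\le\alpha$. The inner product $\langle u,v\rangle=\sum_xu(x)v(x)$ and the norms $|u|_1,|u|_2,|u|_\infty$ use *counting* measure. For $a\in\mathbb R$, $\|a\|$ is the distance to the nearest integer. A $q$-random subset of $\Omega$ contains each point independently with probability $q$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $n$ is always sufficiently large.

For $J\subseteq\{0,\dots,n\}$, let $V_J$ be the span of the characters $\chi_S$ with $|S|\in J$. The *symmetries* of the cube are the signed permutations of the coordinates. The subspaces invariant under all symmetries are exactly the spaces $V_J$.

Let $\mathcal P=\mathcal P_d$ be the space of functions of degree at most $d$, and let $D$ be its dimension. Put
$$\mathcal P_{\mathbb Z}=\mathcal P\cap\mathbb Z^\Omega,\qquad L=L_d=\mathcal P^\perp\cap\mathbb Z^\Omega .$$
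The lattice $\mathcal P_{\mathbb Z}$ has the basis $\prod_{i\in S}(1+x_i)/2$, $|S|\le d$. The lattice $L$ consists of the integer-valued $d$-resilient functions, and it spans $\mathcal P^\perp$.

**Lattice background.** Determinants and duals are taken within the span of a lattice, and $\det\{0\}=1$. A sublattice $M\subseteq\Lambda$ is *primitive* if $M=\Lambda\cap\operatorname{span}M$. In that case $\Lambda/M$ denotes the projection of $\Lambda$ onto $M^\perp$, which has determinant $\det\Lambda/\det M$. A lattice of integer vectors has determinant at least $1$. For a rational subspace $W\subseteq\mathbb R^m$,
$$\det(\mathbb Z^m\cap W)=\det(\mathbb Z^m\cap W^\perp).\tag{1}$$

Call $\Lambda$ *$\sigma$-sparse* if $\det M\ge\sigma^{\operatorname{rk}M}$ for every sublattice $M$.

**Theorem 1.6 ([RS24]).** *If $\Lambda$ is $1$-sparse of rank $r\ge1$ and $s=10(\log r+2)$, then $\sum_{y\in\Lambda}e^{-\pi s^2|y|_2^2}\le3/2$.*

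Nonzero vectors of a $\sigma$-sparse lattice have length at least $\sigma$. By rescaling and enlarging the exponent, every $\sigma$-sparse lattice of rank at most $N$ therefore satisfies
$$\sum_{y\in\Lambda}\exp\big(-Cn^2|y|_2^2/\sigma^2\big)\le1+1/N.\tag{2}$$

For real $\tau$, put $\operatorname{val}_\tau(M)=\tau\operatorname{rk}M-\ln\det M$. This function is supermodular [Stu76, Gra84]:
$$\operatorname{val}_\tau(M+M')+\operatorname{val}_\tau(M\cap M')\ge\operatorname{val}_\tau(M)+\operatorname{val}_\tau(M').\tag{3}$$
So among the sublattices of $\Lambda$ it has a unique largest maximizer $M_\tau(\Lambda)$. This sublattice is primitive and is preserved by every isometry of $\Lambda$.

**Fact 1.7.** *Let $M=M_\tau(\Lambda)$. Then $\Lambda/M$ is $e^\tau$-sparse, the dual $M^*$ is $e^{-\tau}$-sparse, and $M\subseteq M_\tau(\Lambda')$ whenever $\Lambda\subseteq\Lambda'$.*

*Proof.* A sublattice of $\Lambda/M$ has the form $M'/M$ with $M'\supseteq M$. A primitive sublattice of $M^*$ is dual to $M/M'$ for some $M'\subseteq M$. In both cases the bound follows from $\operatorname{val}_\tau(M')\le\operatorname{val}_\tau(M)$. For the last claim, (3) shows that $M+M_\tau(\Lambda')$ is a maximizer in $\Lambda'$. ∎

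## 2 Rounding to Boolean functions

In this section we deduce Theorems 1.3 and 1.1 from two lemmas that are proved in Section 3. In both sections $d=n/2-t$ is as in Theorem 1.1, and
$$\delta=e^{-2t^2/(5n)}\le n^{-6},\qquad\eta=\delta^5,\qquad K=128n/\delta.$$
Then $\xi=\delta^{5/6}$, and $D\le\eta N$ by Hoeffding's inequality.

For $R\subseteq\Omega$, define the *energy* of $p$ on $R$ as $\mathcal E_R(p)=\sum_{x\in R}\|p(x)\|^2$, and write $\mathcal E=\mathcal E_\Omega$.

**Definition 2.1.** A set $R\subseteq\Omega$ is a *reservoir* if $\mathcal E(p)\le K\mathcal E_R(p)$ for every $p\in\mathcal P$.

**Lemma 2.2.** *A $\delta$-random set is a reservoir with probability $1-o(1)$.*

**Lemma 2.3 (lifting).** *Let $R$ be a reservoir and let $v\in L$. There is $y\in L$ with $y\equiv v\pmod2$ such that $|y(x)|\le2$ on $R$ and $|y(x)|\le1$ elsewhere.*

The rounding will make larger changes on the reservoirs, so we first make room there.

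**Lemma 2.4.** *Let $f,g\in\mathbb R^\Omega$ with $|g|_\infty\le1-\xi$. There are disjoint reservoirs $R_0,R_1,R_2$ and a function $g'$ vanishing on their union such that $|g'|_\infty<1$, $g'-g\in\mathcal P^\perp$, and $\langle f,g'\rangle=\langle f,g\rangle$.*

*Proof.* The conclusion is unaffected by adding an element of $\mathcal P$ to $f$. So assume that $|f|_1\le|f+p|_1$ for all $p\in\mathcal P$. Assign each point independently to at most one of $R_0,R_1,R_2$, with probability $\delta$ for each, and let $R$ be the union.

Let $\varepsilon$ be a vector of independent signs and let $P$ be the orthogonal projection onto $\mathcal P$. Each row of $P$ has squared length $D/N$. Symmetrization and the contraction principle [LT91] give
$$\mathbb E\sup_p\sum_x(1_R(x)-3\delta)|p(x)|\le2\,\mathbb E\sup_p\langle\varepsilon,p\rangle\le2\,\mathbb E|P\varepsilon|_\infty\le C\sqrt{n\eta}=o(\delta),$$
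where the suprema are over $p\in\mathcal P$ with $|p|_1\le1$. By Markov's inequality and Lemma 2.2, we can fix the three sets so that each is a reservoir and
$$\sum_R|f|\le6\delta|f|_1,\qquad\sum_R|p|\le4\delta|p|_1\quad\text{for all }p\in\mathcal P.$$

If $v=f+p$, then $|f|_1\le|v|_1$ and $|p|_1\le2|v|_1$. Hence $\sum_R|v|\le14\delta|v|_1$ for every $v\in\mathcal P+\mathbb Rf$. On this space we therefore have
$$|\langle g,v\rangle|\le\frac{1-\xi}{1-14\delta}\sum_{x\notin R}|v(x)|.$$
Since $14\delta<\xi$, the Hahn–Banach theorem supplies $g'$. ∎

**Proof of Theorem 1.3.** Let $h_0$ take odd integer values and satisfy $g-h_0\in\mathcal P^\perp$. Fix $f\in\mathbb R^\Omega$. By the separation theorem, it suffices to find a Boolean $h\in h_0+\mathcal P^\perp$ with $\langle f,h\rangle\ge\langle f,g\rangle$.

Take $R_0,R_1,R_2,g'$ from Lemma 2.4, and let $\zeta>0$ be smaller than both $1-|g'|_\infty$ and $1/(2N)$. Since $L$ spans $\mathcal P^\perp$, for large $m$ there is $g_m\in h_0+2^{-m}L$ with $|g_m-g'|_\infty\le\zeta$.

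For $j=m,m-1,\dots,0$, given $g_j\in h_0+2^{-j}L$, apply Lemma 2.3 to $v=2^j(g_j-h_0)$ and the reservoir $R_{\min(j,2)}$. With the resulting $y$ and a fresh uniform sign, set
$$g_{j-1}=g_j\pm2^{-j}y.$$
As $(v\pm y)/2\in L$, we have $g_{j-1}\in h_0+2^{1-j}L$. The sequence $g_m,\dots,g_{-1}$ is a martingale.

Consider the integer-valued function $g_0$. At a point outside $R_1\cup R_2$, step $j\ge1$ either leaves a multiple of $2^{1-j}$ unchanged or moves the value to one of the two nearest such multiples. So $g_0(x)$ is the floor or the ceiling of $g_m(x)$. At a point of $R_1\cup R_2$, the steps $j\ge1$ change the value by at most $3/2$ in total, so $|g_0(x)|\le3/2+\zeta<2$. Hence $g_0$ takes values in $\{-1,0,1\}$.

For $x\in R_0$, the martingale property gives $\Pr[g_0(x)\ne0]=|g_m(x)|\le\zeta$. Thus $g_0$ vanishes on $R_0$ with probability at least $1-N\zeta$. In the last step, $v=g_0-h_0$ is odd exactly at the zeros of $g_0$. If these zeros include $R_0$, then $y$ equals $\pm1$ on them and $0$ elsewhere, so $g_{-1}$ is Boolean.

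In every case $|g_{-1}|_\infty\le3$, and $\mathbb E\langle f,g_{-1}\rangle\ge\langle f,g\rangle-\zeta|f|_1$. So some Boolean $h\in h_0+\mathcal P^\perp$ has $\langle f,h\rangle\ge\langle f,g\rangle-5N\zeta|f|_1$. There are finitely many Boolean functions, and letting $\zeta\to0$ finishes the proof. ∎

**Proof of Theorem 1.1.** By linear programming duality, $\Delta_d(f)$ is the maximum of $\mathbb E[fg]$ over $d$-resilient $g$ with $|g|_\infty\le1$. This gives the upper bound. If $g$ is a maximizer, then $(1-\xi)g$ is $d$-integral, because its low-degree coefficients agree with those of $\chi_{[n]}$. By Theorem 1.3 it is an average of Boolean $d$-resilient functions, which gives the lower bound. Finally, $\mathbb E|f-h|=1-\mathbb E[fh]$ for Boolean $f$ and $h$. ∎

## 3 Polynomials modulo one and the lifting lemma

Let $\mathbb T=\mathcal P/\mathcal P_{\mathbb Z}$, with Haar probability measure, and let $G=\mathcal P+\mathbb Z^\Omega$. The elements of $G$ are the real functions that agree modulo one with a polynomial of degree at most $d$. In Section 3.1 we show that polynomials of low energy have small nets. In Section 3.2 we count the small elements of $G$ modulo $\mathcal P$. Section 3.3 combines the two estimates.

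### 3.1 Nets and reservoirs

A subset of $G$ is *$\gamma$-separated* if any two of its members $p,p'$ satisfy $\max_x\|p(x)-p'(x)\|>\gamma$.

**Lemma 3.1.** *Let $\gamma\ge1/N$. A $\gamma$-separated subset of $G$ whose members have energy at most $E$ has size at most $\frac32\exp(Cn^2\eta E/\gamma^2)$.*

*Proof.* Only values modulo one matter, so we work in $\mathbb T$. Put $H(p)=\sum_x(1-\cos2\pi p(x))$, so that $8\mathcal E\le H\le20\mathcal E$. Let $\beta=32n\eta/\gamma^2\le N^2$, and let $\mu$ be the probability measure with density $e^{-\beta H}/Z$.

If all coordinates of $p$ in the basis of $\mathcal P_{\mathbb Z}$ have absolute value at most $N^{-3}$, then $\beta H(p)\le1$. Hence $Z\ge e^{-1}N^{-3D}$. Nonnegativity of relative entropy gives
$$\beta\,\mathbb E_\mu H\le\ln(1/Z)\le4nD.$$
The measure $\mu$ is invariant under the symmetries of the cube. So for each $x$ we have $\mathbb E_\mu\|p(x)\|^2\le\gamma^2/64$, and hence $\Pr_\mu[\|p(x)\|>\gamma/2]\le1/16$.

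Let $X\subseteq\mathbb T^{2n}$ consist of the tuples $(q_1,\dots,q_{2n})$ such that, for every $x$, fewer than $n$ indices $i$ have $\|q_i(x)\|>\gamma/2$. Then $X=-X$, and
$$\mu^{2n}(X)\ge1-N\cdot2^{2n}16^{-n}=1-1/N.$$
The inequality $(1-\cos a)(1-\cos b)\ge0$ gives $H(q+p)+H(q-p)\le2H(q)+2H(p)$. By the symmetry of $X$ and the AM–GM inequality,
$$\mu^{2n}\big(X+(p,\dots,p)\big)\ge e^{-2n\beta H(p)}\mu^{2n}(X).$$

Suppose that the translates of $X$ by $p$ and $p'$ meet, so that $p-p'=q_i'-q_i$ for all $i$, with $q,q'\in X$. For each $x$, some $i$ has both $\|q_i(x)\|$ and $\|q_i'(x)\|$ at most $\gamma/2$. Then $\|p(x)-p'(x)\|\le\gamma$ for every $x$. So a separated set gives disjoint translates, and summing their measures proves the lemma. ∎

**Proof of Lemma 2.2.** If $0<\mathcal E(p)<1/16$, then doubling $p$ multiplies both $\mathcal E$ and $\mathcal E_R$ by four. So it suffices to treat $\mathcal E(p)\ge1/16$.

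For powers of two $E\in[1/16,N]$ and $\gamma\in[1/N,1/16]$, put $s=E/(256n\gamma^2)$. Fix a maximal $\gamma$-separated subset $\mathcal N_{E,\gamma}$ of $\{p\in\mathcal P:\mathcal E(p)\le E\}$ that contains $0$. It has at most $\frac32e^{Cn^3\eta s}$ members. In particular, if it has a nonzero member, then $s\ge c/(n^3\eta)$.

For $q\in\mathcal N_{E,\gamma}$, let $S(q)=\{x:\|q(x)\|>3\gamma\}$. If $|S(q)|\ge s$, then $q\neq0$, and Chernoff's bound gives $|R\cap S(q)|\ge\delta s/2$ except with probability $e^{-\delta s/8}$. Since $\delta/(n^3\eta)\ge n^{21}$, a union bound shows that with probability $1-o(1)$ this holds for all such $q$ and all $O(n^2)$ pairs $(E,\gamma)$.

Now let $E/2<\mathcal E(p)\le E$. The points with $\|p(x)\|\le4/N$ contribute at most $E/4$ to the energy. So for some $\gamma$, the points with $4\gamma<\|p(x)\|\le8\gamma$ contribute at least $E/(4n)$, and there are at least $s$ of them. Choose $q\in\mathcal N_{E,\gamma}$ with $\max_x\|p(x)-q(x)\|\le\gamma$. Then $|S(q)|\ge s$, and $\|p(x)\|>2\gamma$ on $S(q)$. Therefore $\mathcal E_R(p)\ge2\gamma^2\delta s=E/K$. ∎

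### 3.2 Counting small functions modulo polynomials

A function in $G$ can be uniformly small without belonging to $\mathcal P$. Its class modulo $\mathcal P$ is determined by its inner products with the vectors of $L$, which are integers. We show that most of these integers can be read off from a sparse sample.

**Lemma 3.2.** *To each $A\subseteq\Omega$ one can attach a lattice $M_A\subseteq L\cap\mathbb R^A$, a set of "good" points outside $A$, and vectors $y_x\in L$ and $\lambda_x\in\mathbb R^A$ for each good $x$, with the following properties.*

1. *$M_A^*$ is $e^{-2}$-sparse.*
2. *$|\lambda_x|_2^2\le3/n^2$, and $\langle y_x,v\rangle=v(x)+\langle\lambda_x,v\rangle$ for every $v\perp M_A$.*
3. *Let $W(A)\subseteq\mathbb R^\Omega$ be the space orthogonal to $M_A$ and to all the $y_x$. The map $A\mapsto W(A)$ commutes with the symmetries of the cube. If $A$ is $\delta^2$-random, then $\mathbb E\dim W(A)\le\delta^2N/2$.*

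*Proof.* Let $L(A)=L\cap\mathbb R^A$ and $M_A=M_2(L(A))$. Property 1 follows from Fact 1.7.

The lattice $L(A)$ is cut out of $\mathbb Z^A$ by $D$ equations with coefficients $\pm1$. So its rank is at least $|A|-D$, and by (1) and Hadamard's inequality its determinant is at most $N^{D/2}$. From $2\operatorname{rk}M_A\ge\operatorname{val}_2(M_A)\ge\operatorname{val}_2(L(A))$ we obtain
$$|A|-\operatorname{rk}M_A\le nD.\tag{4}$$

Let $\Psi(A)$ be the maximum of $\operatorname{val}_1$ over the sublattices of $L(A)$, and put $\rho(A)=|A|-\Psi(A)$. By (3), $\rho$ is submodular. Also $\rho(\emptyset)=0$, and the bounds on $L(A)$ give $\rho(A)\le nD$.

For $x\notin A$, write
$$\iota(x)=\rho(A\cup\{x\})-\rho(A),\qquad M'=M_1(L(A\cup\{x\})),\qquad M''=M'\cap\mathbb R^A.$$
If $M'=M''$, then $\iota(x)=1$. Otherwise $M'=M''+\mathbb Zy_x$ for some $y_x$ with $q=y_x(x)\ge1$. The component of $y_x$ orthogonal to $M''$ has the form $qe_x+\lambda_x$, where $e_x$ is the unit vector at $x$ and $\lambda_x\in\mathbb R^A$. Thus
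$$\iota(x)=\big(\Psi(A)-\operatorname{val}_1(M'')\big)+\tfrac12\ln\big(q^2+|\lambda_x|_2^2\big),\tag{5}$$
and both terms are nonnegative.

Call $x$ good if $\iota(x)\le n^{-2}$. Then (5) gives $q=1$ and $|\lambda_x|_2^2\le3/n^2$. By (3) and the maximality of $M_A$, we have $\operatorname{val}_2(M''\cap M_A)\ge\operatorname{val}_2(M'')$. Hence
$$\operatorname{rk}M''-\operatorname{rk}(M''\cap M_A)\le\operatorname{val}_1(M''\cap M_A)-\operatorname{val}_1(M'')\le n^{-2}.$$
The two ranks are therefore equal, so $M''\subseteq\operatorname{span}M_A$. This proves property 2. It also shows that $W(A)$ does not depend on the choice of the $y_x$, so it commutes with symmetries.

Submodularity gives $\sum_{x\in A}(\rho(A)-\rho(A\setminus\{x\}))\le\rho(A)\le nD$. For $\delta^2$-random $A$, the expectation of this sum equals $\frac{\delta^2}{1-\delta^2}\mathbb E\sum_{x\notin A}\iota(x)$. So the expected number of points outside $A$ that are not good is at most $n^3D/\delta^2$. The $y_x$ are linearly independent modulo $\mathbb R^A$, and (4) gives
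$$\mathbb E\dim W(A)\le nD+n^3D/\delta^2\le2n^3\delta^3N\le\delta^2N/2.\qquad∎$$

We have no explicit description of $W(A)$. However, a few independent copies intersect inside an invariant space.

**Lemma 3.3.** *Let $A_1,\dots,A_{2n}$ be independent $\delta^2$-random sets, and let $I=\{j:|j-n/2|\ge2t/5\}$. With probability at least $1-1/N$, we have $\bigcap_iW(A_i)\subseteq V_I$.*

*Proof.* For a subspace $X\subseteq\mathbb R^\Omega$, put
$$\Phi(X)=\mathbb E\dim(X\cap W(A_1))-\tfrac12\dim X.$$
This function takes finitely many values and satisfies $\Phi(X+Y)+\Phi(X\cap Y)\ge\Phi(X)+\Phi(Y)$. So it has a unique largest maximizer $W^*$, which is invariant. Since $\Phi(W^*)\ge\Phi(\{0\})=0$, we have $\dim W^*\le\delta^2N$.

Every level $j$ occurring in $W^*$ therefore satisfies
$$\frac{e^{-4(j-n/2)^2/n}}{n+1}\le\frac1N\binom nj\le\delta^2=e^{-4t^2/(5n)},$$
where the first inequality is the standard entropy bound. As $t^2\ge16n\ln n$, this forces $j\in I$. Thus $W^*\subseteq V_I$.

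Set $X_0=\mathbb R^\Omega$ and $X_i=(X_{i-1}\cap W(A_i))+W^*$. Then
$$\dim(X_i/W^*)=\dim(X_{i-1}\cap W(A_i))-\dim(W^*\cap W(A_i)).$$
Since $\Phi(X_{i-1})\le\Phi(W^*)$, the expectation of this quantity given $X_{i-1}$ is at most $\frac12\dim(X_{i-1}/W^*)$. So $\Pr[X_{2n}\ne W^*]\le N2^{-2n}=1/N$. The space $X_{2n}$ contains $\bigcap_iW(A_i)$. ∎

Integer functions supported on the outer Fourier levels form a very sparse lattice. The following bound is proved in Appendix A.

**Proposition 3.4.** *Let $r\ge1$, let $d$ be any integer with $0\le d\le n/2-r-1$, and let $I=\{j:|j-n/2|\ge r\}$. The lattice $\Gamma=(\mathbb Z^\Omega\cap V_I)/(\mathbb Z^\Omega\cap\mathcal P_d)$ is $\sigma$-sparse, where $\sigma=2^{r-1/2}\,n^{-n/(8r)}$.*

For $r=2t/5$ we have $n\ln n/(8r)\le r/20$. Hence $\sigma\ge e^{t/5}\ge1/\delta$, where the last step uses $t\le n/2$.

**Lemma 3.5.** *Let $\theta=n^3\delta^2$.*

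1. *The functions $u\in G$ with $|u|_\infty\le1/4$ and $|u|_2^2\le E$ lie in at most $Ce^{C\theta E}$ classes modulo $\mathcal P$.*
2. *Every $w\in G\setminus\mathcal P$ with $|w|_\infty\le1/2$ has $|w|_2^2\ge c/\theta$.*

*Proof.* Let $\mathcal U$ be a finite set of functions as in part 1, distinct modulo $\mathcal P$. By Markov's inequality, we can fix $A_1,\dots,A_{2n}$ so that the conclusion of Lemma 3.3 holds and at least half of the $u\in\mathcal U$ satisfy
$$\sum_i\sum_{x\in A_i}u(x)^2\le E':=8n\delta^2E.$$
Discard the others. We give each remaining $u$ two labels.

The first label lists the projections of $u$ onto the spans of the $M_{A_i}$. Since $u$ has integer inner products with $L$, these projections lie in the dual lattices $M_{A_i}^*$. Their squared lengths sum to at most $E'$. By (2), the label takes at most $(1+1/N)^{2n}e^{Cn^2E'}$ values.

For the second label, equip $\bigoplus_i\mathbb R^{A_i}$ with the seminorm
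$$[v]=\max_{i,x}|\langle\lambda_{i,x},v_i\rangle|,$$
where $x$ ranges over the good points of $A_i$, and $\lambda_{i,x}$ and $y_{i,x}$ are the vectors of Lemma 3.2. The symmetric set $\{[v]\le1/10\}$ has standard Gaussian measure at least $1-4nNe^{-n^2/600}\ge1/2$. Its translate by $v$ therefore has measure at least $\frac12e^{-|v|_2^2/2}$. By packing such translates, the Euclidean ball of radius $\sqrt{E'}$ has a $1/5$-net in this seminorm with at most $2e^{E'/2}$ points. Label $u$ by a net point within $1/5$ of $(u|_{A_i})_i$.

Suppose that $u$ and $u'$ have the same labels, and put $v=u-u'$. Then $v\perp M_{A_i}$ for all $i$. For each good point, Lemma 3.2 gives
$$|\langle y_{i,x},v\rangle|\le|v(x)|+|\langle\lambda_{i,x},v\rangle|\le\tfrac12+\tfrac25<1.$$
This inner product is an integer, so it is zero. Hence $v\in\bigcap_iW(A_i)\subseteq V_I$.

As $v\in G$ and $\mathcal P\subseteq V_I$, the projection of $v$ onto $\mathcal P^\perp$ lies in $\Gamma$. Its squared length is at most $4E$. By Proposition 3.4 and (2), at most $2e^{Cn^2\delta^2E}$ functions share a pair of labels. Multiplying the three bounds proves part 1.

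For part 2, let $C_1$ be the constant in part 1 and let $k=\lceil3C_1\rceil$. If $|w|_\infty\le1/(4k)$, then $w,2w,\dots,kw$ lie in distinct classes, and part 1 gives $3\le\exp(C_1\theta k^2|w|_2^2)$. Otherwise $\{0,w\}$ is $1/(4k)$-separated, and Lemma 3.1 gives $|w|_2^2\ge c/(n^2\eta)\ge c/\theta$. ∎

### 3.3 Proof of Lemma 2.3

Put $a(x)=1$ if $v(x)$ is odd, $a(x)=2$ if $v(x)$ is even and $x\in R$, and $a(x)=0$ otherwise. The support $U$ of $a$ contains $R$. Independently for each $x$, let $y(x)$ be a sum of $a(x)$ independent uniform signs. Then $y$ has the required parities and bounds, and it remains to show that $\Pr[y\perp\mathcal P]>0$.

The vector $(y-v)/2$ is integral and $v\perp\mathcal P$. By orthogonality of characters on $\mathbb T$,
$$\Pr[y\perp\mathcal P]=\int_{\mathbb T}\mathbb E\,e^{\pi i\langle y-v,p\rangle}\,dp=\int_{\mathbb T}F(p)\,dp,\qquad F(p)=\prod_{x\in U}\cos^{a(x)}(\pi p(x)).$$

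For $z\in\mathbb Z^U$, define the convex cell
$$Q_z=\{p\in\mathcal P:|p(x)-z(x)|<1/2\text{ for all }x\in U\},$$
and let $I_z=\int_{Q_z}|F|$, using Lebesgue measure on $\mathcal P$. Since $R$ is a reservoir, a polynomial that is integral on $U$ is integral everywhere. Applying this to real multiples shows that a polynomial vanishing on $U$ is zero. So if we choose one $z$ from each class modulo $\mathcal P|_U$, the corresponding cells form a fundamental domain for $\mathcal P_{\mathbb Z}$, up to a null set.

Let $\mathcal Z$ contain one representative of each nonzero class whose cell is nonempty. Since $F>0$ on $Q_0$, it suffices to prove that
$$\sum_{z\in\mathcal Z}I_z<I_0.\tag{6}$$
For $z\in\mathcal Z$, let $E_z$ be the minimum of $\sum_{x\in U}(p(x)-z(x))^2$ over the closure of $Q_z$, and let $p_z$ attain it.

**Claim 3.6.** $I_z\le e^{-\pi^2E_z/2}I_0$.

*Proof.* On $(-1/2,1/2)$, the even function $-\ln\cos\pi s$ has second derivative at least $\pi^2$. So for $s,s'$ in this interval,
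$$\cos\Big(\pi\,\frac{s-s'}2\Big)\ge\sqrt{\cos\pi s\,\cos\pi s'}\;\exp\Big(\frac{\pi^2}2\Big(\frac{s+s'}2\Big)^2\Big).$$
Let $p,p'\in Q_z$. Then $(p-p')/2\in Q_0$ and $(p+p')/2\in Q_z$. Apply the inequality with $s=p(x)-z(x)$ and $s'=p'(x)-z(x)$, raise it to the power $a(x)\ge1$, and multiply over $U$. This gives
$$F\Big(\frac{p-p'}2\Big)\ge e^{\pi^2E_z/2}\sqrt{|F(p)|\,|F(p')|}.$$
The Prékopa–Leindler inequality, applied to $|F|1_{Q_z}$ and its reflection in the origin, now yields $I_0\ge e^{\pi^2E_z/2}I_z$. ∎

**Claim 3.7.** *Every $z\in\mathcal Z$ has $E_z\ge cn^2$, and for every $E\ge0$ at most $Ce^{4E}$ of them have $E_z\le E$.*

*Proof.* Extend $z$ to $\Omega$ by rounding $p_z$ to a nearest integer outside $U$, and put $w_z=p_z-z$. Then $w_z\in G\setminus\mathcal P$ and $|w_z|_\infty\le1/2$. The reservoir property gives
$$|w_z|_2^2=\mathcal E(p_z)\le KE_z.$$
Since $\theta K=128n^4\delta\le128/n^2$, the first assertion follows from Lemma 3.5(2).

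Choose a maximal $1/20$-separated subset of $\{w_z:E_z\le E\}$. By Lemma 3.1 it has at most $Ce^{C\theta KE}$ members. Each $w_z$ with $E_z\le E$ can be written as
$$w_z=w+u+b,$$
where $w$ belongs to this subset, $|u|_\infty\le1/20$, and $b\in\mathbb Z^\Omega$. Here $u\in G$ and $|u(x)|\le|w_z(x)|+|w(x)|$, so $|u|_2^2\le4KE$. By Lemma 3.5(1), there are at most $Ce^{C\theta KE}$ choices for $u$ modulo $\mathcal P$.

If $b(x)\ne0$, then $|w(x)|\ge9/20$ and $b(x)=-\operatorname{sign}w(x)$. Since $\sum_{x\in U}w(x)^2\le E$, at most $5E$ points of $U$ have $|w(x)|\ge9/20$. So, given $w$, there are at most $2^{5E}$ choices for $b|_U$.

Together, $w$, $b|_U$ and the class of $u$ determine the class of $z$. As $5\ln2<4$ and $\theta K=o(1)$, the claim follows. ∎

Because $\pi^2/2>4$, the two claims give
$$\sum_{z\in\mathcal Z}\frac{I_z}{I_0}\le\sum_{m\ge\lfloor cn^2\rfloor}Ce^{4(m+1)}e^{-\pi^2m/2}=o(1).$$
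This proves (6) and Lemma 2.3. ∎

## 4 Failure of Boolean witnesses above the threshold

In this section we prove Theorem 1.2. The point is that Boolean resilient functions become scarce while the constraints still number only $o(N)$. Write $\nu=\sqrt{n\ln n}$.

**Proposition 4.1.** *If $d\ge n/2-0.04\nu$, then there are at most $2^{o(N)}$ Boolean $d$-resilient functions.*

*Proof.* We may take $d=\lceil n/2-0.04\nu\rceil$. Let $\tau=2\ln n$ and $M=M_\tau(L_d)$. By invariance, $M$ spans some $V_J$. We claim that $J$ contains no $j$ with $|j-n/2|\le0.01\nu$.

Suppose that it contains such a $j$. Put $s=\lceil0.45\nu\rceil$ and $d'=d-s$, and let $M'=M_\tau(L_{d'})$ have span $V_{J'}$. For $|T|\le s$, multiplication by $\chi_T$ embeds $L_d$ isometrically in $L_{d'}$. So $\chi_TM\subseteq M'$ by Fact 1.7. It follows that $J'$ contains every level within $s$ of $j$, and hence every level within $0.44\nu$ of $n/2$.

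By primitivity, $M'=\mathbb Z^\Omega\cap V_{J'}$. Apply Proposition 3.4 with degree $d'$ and $r=0.44\nu$. Here $\sigma\ge1$, since $0.44\ln2>1/3.52$. The quotient of $\mathbb Z^\Omega\cap V_{J'}^\perp$ by $\mathbb Z^\Omega\cap\mathcal P_{d'}$ is a sublattice of $\Gamma$, so its determinant is at least $1$. By (1),
$$\det M'=\det(\mathbb Z^\Omega\cap V_{J'}^\perp)\ge\det(\mathbb Z^\Omega\cap\mathcal P_{d'}).$$
The basis $\prod_{i\in S}(1+x_i)/2$, ordered by degree, has Gram–Schmidt vectors $2^{-|S|}\chi_S$. By Stirling's formula,
$$\log_2\det M'\ge\sum_{i\le d'}\Big(\frac n2-i\Big)\binom ni=\frac{d'+1}2\binom n{d'+1}\ge c\,n^{1/2-2(0.49)^2}N\ge c\,n^{0.01}N.$$
But $\operatorname{val}_\tau(M')\ge0$ gives $\ln\det M'\le2N\ln n$. This contradiction proves the claim.

It follows that $\operatorname{rk}M=o(N)$. The lattice $L_d/M$ is $n^2$-sparse, and a Boolean member of $L_d$ projects to a vector in it of squared length at most $N$. By (2), there are at most $2e^{CN/n^2}$ such vectors. Each fiber lies in an affine space of dimension $\operatorname{rk}M$, and so contains at most $2^{\operatorname{rk}M}$ Boolean functions. ∎

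Fractional witnesses persist further, by a standard counting argument.

**Lemma 4.2.** *If $D=o(N)$, then almost every Boolean $f$ has $\Delta_d(f)=1-o(1)$.*

*Proof.* Let $\bar p$ be $p$ truncated to $[-1,1]$. Then $1-|f-p|\le f\bar p$, and $\bar p$ is the average of $\operatorname{sign}(p-s)$ over $s\in[-1,1]$. So $1-\Delta_d(f)$ is at most the largest correlation of $f$ with a polynomial threshold function of degree $d$. By the Sauer–Shelah lemma there are at most $(eN/D)^D=2^{o(N)}$ of these. By Hoeffding's inequality and a union bound, almost every $f$ has correlation $o(1)$ with all members of any fixed family of $2^{o(N)}$ Boolean functions. ∎

**Proof of Theorem 1.2.** By Proposition 4.1 and the same union bound, almost every $f$ has $B_d(f)=o(1)$. If $(n/2-d)/\sqrt n\to\infty$, then $D=o(N)$ and Lemma 4.2 applies. This proves the second assertion.

In general, take the largest $k\in\{0,\dots,d\}$ such that $n'=n-k$ and $d'=d-k$ satisfy
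$$n'/2-d'\le\tfrac1{25}\sqrt{n'\ln n'}.$$
The inequality holds at $k=0$ and fails at $k=d$, so for the chosen $k$ its two sides differ by $O(1)$. Also $n'\ge n-d\to\infty$. The second assertion therefore gives a Boolean $f'$ on $n'$ variables with $\Delta_{d'}(f')=1-o(1)$ and $B_{d'}(f')=o(1)$.

Let $f$ be $f'$ times the parity of $k$ new variables. Multiplying a witness for $f'$ by this parity gives a $d$-resilient witness for $f$, so $\Delta_d(f)=1-o(1)$. Conversely, fixing the new variables in a Boolean $d$-resilient function leaves a Boolean $d'$-resilient function. Hence $B_d(f)\le B_{d'}(f')=o(1)$. ∎

## 5 Conclusions

Up to degree $n/2-\Theta(\sqrt{n\log n})$, the distance to Boolean resilient functions is determined, with negligible error, by $\ell_1$ approximation by polynomials. In this range, any lower bound on $\Delta_d(f)$ yields a Boolean witness, with no further information about $f$.

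Two questions remain open here. We have located the constant in the threshold only between $1/25$ and $4$. Also, the lifting lemma is an existence statement, and we do not know how to carry out the rounding in time polynomial in $2^n$.

## A Determinant bound for the outer Fourier levels

**Proposition 3.4 (restated).** *Let $r\ge1$, $0\le d\le n/2-r-1$, and $I=\{j:|j-n/2|\ge r\}$. The lattice $\Gamma=(\mathbb Z^\Omega\cap V_I)/(\mathbb Z^\Omega\cap\mathcal P_d)$ is $\sigma$-sparse, where $\sigma=2^{r-1/2}\,n^{-n/(8r)}$.*

*Proof.* Let $\mu$ be the minimum of $(\det M)^{1/\operatorname{rk}M}$ over the nonzero sublattices of $\Gamma$. The lattice $M=M_{\ln\mu}(\Gamma)$ is nonzero and invariant. So it spans $V_J$ for some nonempty $J\subseteq I\setminus\{0,\dots,d\}$. By Fact 1.7, $M^*$ is $\mu^{-1}$-sparse.

Let $P_J$ be the orthogonal projection onto $V_J$. Vectors of $L_d$ have integer inner products with $\Gamma$, so $P_JL_d\subseteq M^*$. It therefore suffices to find a nonzero sublattice $Y'\subseteq P_JL_d$ with $(\det Y')^{1/\operatorname{rk}Y'}\le1/\sigma$.

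Define
$$a=\max\big(\{d+1\}\cup\{j\in J:j<n/2\}\big),\qquad b=\max\big(\{0\}\cup\{n-j:j\in J,\ j>n/2\}\big).$$
Then $a,b\le n/2-r$, and $J\cap[a,n-b]$ is a nonempty subset of $\{a,n-b\}$. Put $\ell=\min(a,b)$ and $m=n-|a-b|$, so that $m-2\ell=n-a-b\ge2r$.

Identify a point of $\{-1,1\}^m$ with its set of negative coordinates. Let $Y$ be the lattice of integer functions $y$ that are supported on the $\ell$-sets and satisfy
$$\sum_{X\supseteq T}y(X)=0\qquad\text{for every $(\ell-1)$-set }T.\tag{7}$$
If $\ell=0$, then $Y\cong\mathbb Z$. Otherwise there are $k=\binom m{\ell-1}$ equations, each with a coefficient vector of length at most $\sqrt n$. By (1) and Hadamard's inequality, $\det Y\le n^{k/2}$. Also
$$\operatorname{rk}Y\ge\binom m\ell-k=k\,\frac{m-2\ell+1}\ell\ge\frac{4rk}n.$$
In both cases $Y\ne\{0\}$ and
$$(\det Y)^{1/\operatorname{rk}Y}\le n^{n/(8r)}.\tag{8}$$

Let $y\in Y$. Summing (7) shows that it also holds for all smaller sets $T$. Hence $y$ is orthogonal to every polynomial of degree less than $\ell$, and $\langle y,\chi_S\rangle=(-2)^\ell y(S)$ for $|S|=\ell$. So the level-$\ell$ part of $y$ has length $2^{\ell-m/2}|y|_2$. Since $\chi_{[m]}y=(-1)^\ell y$, the parts at levels $j$ and $m-j$ have equal length. In particular, the spectrum of $y$ lies in the levels from $\ell$ to $m-\ell$.

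Extend $y$ to an integer function $\tilde y$ of $n$ variables. If $a\ge b$, multiply it by the parity of the $a-b$ new variables. Otherwise let it be independent of the new variables. In either case the spectrum of $\tilde y$ lies in the levels from $a$ to $n-b$, so $\tilde y\in L_d$. Its parts at levels $a$ and $n-b$ each have length
$$2^{\ell-m/2+|a-b|/2}|y|_2=2^{\max(a,b)-n/2}|y|_2.$$
Thus the map $y\mapsto P_J\tilde y$ multiplies all lengths by one positive factor, which is at most $2^{1/2-r}$. By (8), its image $Y'$ satisfies $(\det Y')^{1/\operatorname{rk}Y'}\le1/\sigma$, as required. ∎
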